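\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[authoryear,sort]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\title{When to Stop a Functional Natural Policy Gradient Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a cross-fitted stopping rule for the natural policy gradient flow on an arbitrary convex policy class. If the initial policy has error $\epsilon$ and the estimated environment has error $\delta$, both unknown, then $N$ held-out observations yield regret $O_P(\epsilon(\delta+N^{-1/2}))$. The bound has no additive term, no complexity term and no logarithm, and its second factor is optimal up to a constant. The usual rule, maximizing the held-out value along the flow, does not have this property. We determine its extra worst-case cost when the entropy penalty is small. The cost exceeds $N^{-1/2}$, and is of constant order when there is no penalty.
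\end{abstract}

\section{Introduction}

Offline policy learning often begins with two imperfect objects: a policy that is believed to be reasonable, and a model of the environment. Optimizing the policy against the model tends to help at first, and to hurt once the policy starts to exploit the model's errors. When new experiments are not possible, the decision of how far to go has to be made from logged data.

Regret bounds for policy learning usually scale with the complexity of the policy class \citep{athey2021policy,foster2023orthogonal}, and can be $o_P(N^{-1/2})$ for Donsker classes \citep{luedtke2020performance}. \citet{bibaut2026functional} reach larger convex classes by following an estimated natural policy gradient (NPG) flow \citep{kakade2001natural} and maximizing a held-out value along it. They identify the flow with the universal least favorable submodel of \citet{vanderlaan2016one}. At an interior maximizer, they bound regret by an empirical process term plus products of an environment error and a policy error. That policy error belongs to the \emph{output} of the procedure, so the bound does not say what a good initial policy is worth.

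Other work studies stopping directly. Guarantees for early-stopped mirror descent hold at times that depend on the comparator or on the noise level \citep{vaskevicius2020statistical,paik2025basic}, and the discrepancy principle needs the size of the model error \citep{engl1996regularization}. The closest adaptive rule is the reliable model selection of \citet{lawrence2025sample}. It competes with every candidate on a finite grid, at a cost proportional to the candidate's distance from a reference point times $\sqrt{\log(\text{grid size})/N}$. They remove the resulting iterated logarithm by a different method, based on regularized empirical risk minimization for Lipschitz losses. They also show that plain hold-out selection can fail when losses are unbounded.

In this paper we ask where the flow should be stopped if regret is to be a product of the errors of the two \emph{inputs}, and nothing else. We give a rule that achieves this on every convex class, against all comparators at once, and without knowing either error (Theorem~\ref{thm:product}). Its regret is $o_P(N^{-1/2})$ as soon as the initial policy is consistent and the product of the two errors is $o_P(N^{-1/2})$. No learner improves the environment factor by more than a constant (Proposition~\ref{prop:optimal}).

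The main idea is to index the flow by the slope of its estimated value, and not by time. We place one checkpoint per dyadic slope level. Between two checkpoints, the policy moves by at most the gain that the model promises divided by the level. The signal-to-noise ratios for verifying these promises therefore form a geometric sequence, and verifying all of them costs about as much as verifying one.

Our rule does not try to find the best policy on the flow, and this is necessary. Although the flow is one-dimensional, it can visit arbitrarily many unrelated policies. We show that finding the best of them costs $\sqrt{\log(\Gamma\log(1/\lambda))/N}$ in the worst case, where $\lambda$ is a small entropy penalty and $\Gamma$ is the Kullback--Leibler (KL) radius of the class around the initial policy (Theorems~\ref{thm:upper} and~\ref{thm:lower}). The held-out maximizer can pay this cost even when the initial policy is already optimal.

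\section{Setup}

An observation is a context, an action and a reward, $(X,A,Y)\in\mathcal X\times[K]\times[0,1]$, with law $P$. The context has density $q_X$, the action is drawn from a known logging policy $\pi_b\ge\eta>0$, and $Q(a,x)$ is the mean reward. Fix a convex class of policies $\Pi$ and $\lambda\in[0,1]$, and let
\begin{align}
f_\pi(x,a,y):=\frac{\pi(a\mid x)}{\pi_b(a\mid x)}\{y-\lambda\log\pi(a\mid x)\}\in[0,2/\eta],
\qquad J(\pi):=Pf_\pi .
\end{align}
Thus $J$ is the entropy-regularized value, and $\lambda=0$ gives the ordinary value.

We are given an initial policy $\pi_0\in\Pi$ and an estimate $\bar P$ of $P$. They may be computed in any way from earlier splits of the data, on which we condition. We write $P_N$ for the empirical measure of a held-out split of $N$ i.i.d.\ draws from $P$, and $\bar Q$ for the mean reward under $\bar P$. Define
\begin{align}
\bar J(\pi)&:=\bar Pf_\pi, & \langle f,g\rangle&:=\bar P(fg/\pi_b),\\
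D(\pi\|\pi')&:=\langle 1,\pi\log(\pi/\pi')-\pi+\pi'\rangle, & d(\pi,\pi')&:=\sqrt{2D(\pi\|\pi')}.
\end{align}
The \emph{policy error} relative to a comparator $\pi$ is $d(\pi,\pi_0)$. The \emph{environment error} $\delta$ is the smallest number, and the \emph{noise level} $\sigma>0$ is any known number, such that for all $\pi,\pi'\in\Pi$
\begin{align}\label{eq:errors}
|(P-\bar P)(f_\pi-f_{\pi'})|\le\delta\,d(\pi,\pi'),
\qquad
\|f_\pi-f_{\pi'}\|_{L^2(P)}\le\sigma\,d(\pi,\pi').
\end{align}
We assume that both are finite.

\begin{remark}\label{rem:fitted}
Call $\bar P$ a fitted environment if it has a context density $\bar q_X$ and logging policy $\pi_b$. Then $D$ is the KL divergence averaged over contexts. If $q_X/\bar q_X\le R$, then, whatever the class $\Pi$, one may take $\sigma=\sqrt{8R/\eta}$, and
\begin{align}
\delta\le\big\|\max_a|Q-\bar Q|\big\|_{L^2(\bar q_X)}+(1+\lambda\sqrt{2K})\,\|q_X/\bar q_X-1\|_{L^2(\bar q_X)}.
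\end{align}
Indeed, $p$ and $p\log p$ are $2$-Lipschitz functions of $\sqrt p$ on $[0,1]$, and $\sum_a(\sqrt\pi-\sqrt{\pi'})^2$ is at most the KL divergence. This gives $\sigma$ and, with Cauchy--Schwarz, the entropy part of $\delta$. Pinsker's inequality and Cauchy--Schwarz give the reward part. One may also let $\bar P$ be an empirical measure, as \citet{bibaut2026functional} do, but then $\delta$ and $\sigma$ depend on the size of $\Pi$.
\end{remark}

\section{Natural gradient flow and its checkpoints}

Let $\bar A_\pi:=\bar Q-\lambda\log\pi-\lambda$, so that
\begin{align}\label{eq:expansion}
\bar J(\pi')=\bar J(\pi)+\langle\bar A_\pi,\pi'-\pi\rangle-\lambda D(\pi'\|\pi).
\end{align}

\begin{definition}[Natural policy gradient flow]
An NPG flow from $\pi_0$ is a pointwise continuous curve $(\pi_t)_{t\ge0}$ in $\Pi$ with $\log\pi_t=\log\pi_0+\int_0^tG_s\,ds$ and $\bar P|\log\pi_0|+\int_0^t\bar P|G_s|\,ds<\infty$, such that for almost every $t$
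\begin{align}\label{eq:flow}
\langle\bar A_{\pi_t}-G_t,\pi_tG_t\rangle=0,
\qquad
\langle\bar A_{\pi_t}-G_t,\pi-\pi_t\rangle\le0\quad\text{for all }\pi\in\Pi.
\end{align}
Its estimated value is $v(t):=\bar J(\pi_t)$.
\end{definition}

\begin{remark}
When the scores $\pi/\pi_t-1$, $\pi\in\Pi$, are square integrable, \eqref{eq:flow} is the first-order condition for projecting $\bar A_{\pi_t}$ onto the closed cone they generate, in the Fisher inner product $\langle\cdot,\pi_t\,\cdot\rangle$. This projection is the natural gradient of \citet{bibaut2026functional}, with one-sided submodels allowed at the boundary of $\Pi$. Like them, we take a flow as given. Remark~\ref{rem:path} describes a substitute that always exists for closed classes and fitted environments.
\end{remark}

We use the flow only through the standard potential inequality of mirror ascent \citep[see, e.g.,][]{paik2025basic}.

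\begin{lemma}\label{lem:potential}
The function $v$ is nondecreasing and Lipschitz, with a constant that depends only on $\eta$. For every $\pi\in\Pi$, the function $t\mapsto D(\pi\|\pi_t)$ is locally absolutely continuous, and almost everywhere
\begin{align}\label{eq:potential}
\frac{d}{dt}D(\pi\|\pi_t)\le v(t)-\bar J(\pi)-\lambda D(\pi\|\pi_t).
\end{align}
\end{lemma}

\begin{proof}
The integrability of $G$ and Fubini's theorem justify differentiating under $\bar P$. By \eqref{eq:flow},
\[
v'=\langle\bar A_{\pi_t},\pi_tG_t\rangle=\langle G_t,\pi_tG_t\rangle .
\]
By Cauchy--Schwarz this lies in $[0,\langle\bar A_{\pi_t},\pi_t\bar A_{\pi_t}\rangle]$, and the upper end is bounded because $p\log^2p$ is bounded on $[0,1]$. Next,
\[
\frac{d}{dt}D(\pi\|\pi_t)=-\langle G_t,\pi-\pi_t\rangle\le-\langle\bar A_{\pi_t},\pi-\pi_t\rangle,
\]
and \eqref{eq:expansion} gives \eqref{eq:potential}.
\end{proof}

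\begin{definition}[Checkpoint]
For $g>0$, the checkpoint $T(g)$ at level $g$ is the smallest maximizer of $v(t)-g^2t$ over $t\ge0$.
\end{definition}

Checkpoints exist because $v$ is bounded and continuous. Comparing the optimality conditions at two levels shows that $T$ is nonincreasing. Also $T(g)=0$ once $g^2$ exceeds the Lipschitz constant of $v$.

\begin{remark}
Since $v'$ is the squared Fisher norm of the natural gradient, $T(g)$ plays the role of the time at which that norm falls to $g$. The norm itself need not be monotone, because the flow can cross plateaus. The definition replaces $v$ by its concave envelope, which ignores them.
\end{remark}

\begin{lemma}\label{lem:checkpoint}
Let $t=T(g)$, $\pi\in\Pi$ and $u:=v(t)-\bar J(\pi)$. Then
\begin{align}
-u&\le g\,d(\pi,\pi_t),\label{eq:forward}\\
d(\pi,\pi_t)^2&\le d(\pi,\pi_s)^2+\max(u,0)^2/g^2\qquad\text{for all }s\le t.\label{eq:backward}
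\end{align}
\end{lemma}

\begin{proof}
By definition of $t$, we have $v(t')-\bar J(\pi)\le u+g^2(t'-t)$ for every $t'\ge0$. Integrating \eqref{eq:potential} over $[t,t+\tau]$ gives
\[
0\le d(\pi,\pi_{t+\tau})^2\le d(\pi,\pi_t)^2+2u\tau+g^2\tau^2 .
\]
If $u<0$, the choice $\tau=-u/g^2$ yields \eqref{eq:forward}, which is trivial otherwise. Integrating over $[s,t]$ gives
\[
d(\pi,\pi_t)^2\le d(\pi,\pi_s)^2+2u(t-s)-g^2(t-s)^2,
\]
and the last two terms sum to at most $\max(u,0)^2/g^2$.
\end{proof}

\section{Cross-fitted stopped policy estimator}

The estimator has three steps: (1) we place checkpoints at dyadic levels, down to the level of the held-out noise, (2) we record the gain that the model promises from each checkpoint to the next, and (3) we advance for as long as the held-out split confirms a quarter of each promise.

Specifically, fix $\alpha\in(0,1)$, let $k:=\lceil\log_2(2/\alpha)\rceil$, assume $N\ge k$, and set
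\begin{align}\label{eq:levels}
n:=\lfloor N/k\rfloor,\qquad\gamma:=16\sigma/\sqrt n,\qquad g_j:=2^j\gamma,\qquad t_j:=T(g_j),\qquad j\ge0.
\end{align}
Step $j$ goes from time $t_{j+1}$ to time $t_j\ge t_{j+1}$. With $\phi_j:=f_{\pi_{t_j}}-f_{\pi_{t_{j+1}}}$, its promised and true gains are
\begin{align}
\bar\Delta_j:=\bar P\phi_j=v(t_j)-v(t_{j+1}),\qquad\Delta_j:=P\phi_j .
\end{align}
Let $\hat\Delta_j$ be a median of the means of $\phi_j$ over $k$ disjoint blocks of $n$ held-out observations. Algorithm~\ref{alg:stop} collects these steps.

\begin{algorithm}[t]
\caption{Stopping the natural gradient flow at the first unconfirmed gain}
\label{alg:stop}
\begin{algorithmic}[1]
\Require Flow $(\pi_t)$ built from $(\bar P,\pi_0)$, held-out split, $\sigma$, $\alpha$
\State Compute the checkpoints \eqref{eq:levels} and set $j\gets\min\{i\ge0:t_i=0\}$.
\While{$j\ge1$ and $\hat\Delta_{j-1}\ge\bar\Delta_{j-1}/4$}
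\State $j\gets j-1$
\EndWhile
\State Output $\hat\pi:=\pi_{t_j}$.
\end{algorithmic}
\end{algorithm}

\begin{remark}
Comparing realized with predicted gain is the acceptance test of trust-region methods \citep{conn2000trust}. Stopping at the first failure on a geometric grid is in the spirit of \citet{lepski1991problem}, and the median of means goes back to \citet{nemirovsky1983problem}. What is specific to our rule is where the tests are placed. For fixed $\eta$ and $\sigma$ it evaluates $O(\log N)$ policies, however long the flow is.
\end{remark}

Our main result bounds the regret of $\hat\pi$ by a single product.

\begin{theorem}\label{thm:product}
With probability at least $1-\alpha$, simultaneously for all $\pi\in\Pi$,
\begin{align}\label{eq:product}
J(\pi)-J(\hat\pi)\le(5\delta+\gamma)\,\min\{d(\pi,\pi_0),\,d(\pi,\hat\pi)\},
\end{align}
where $\gamma=O\big(\sigma\sqrt{\log(2/\alpha)/N}\big)$ is defined in \eqref{eq:levels}.
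\end{theorem}

\begin{remark}
Let $\pi_\star$ maximize $J$ over $\Pi$ and let $\epsilon:=d(\pi_\star,\pi_0)$. Regret is then at most $(5\delta+\gamma)\epsilon$. The $O_P$ notation of the abstract refers to this bound at each fixed $\alpha$. If $\sigma$ is bounded, $\epsilon=o_P(1)$ and $\epsilon\delta=o_P(N^{-1/2})$, letting $\alpha\to0$ slowly enough gives regret $o_P(N^{-1/2})$. No Donsker, margin or interior-maximizer condition is used. Since $\lambda=0$ is allowed, the bound also applies to unregularized regret.
\end{remark}

\begin{remark}
Taking $\pi=\pi_0$ gives $J(\hat\pi)\ge J(\pi_0)$ however wrong the model is, so the rule is a safe policy improvement method in the sense of \citet{thomas2015high}. The second argument of the minimum satisfies $d(\pi_\star,\hat\pi)^2\le2\langle\hat\pi,(\pi_\star/\hat\pi-1)^2\rangle$. Hence \eqref{eq:product} also contains a product of the type obtained by \citet{bibaut2026functional}, without their additive term.
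\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:product}]
We show that all gains are estimated to within a fixed fraction of their promised size, and then compare $\hat\pi$ with the checkpoint whose level matches $\delta$.

\paragraph{Movement is bounded by promised gain.}
Apply \eqref{eq:backward} with $g=g_j$, $s=t_{j+1}$ and $\pi=\pi_{t_{j+1}}$. This gives $d(\pi_{t_{j+1}},\pi_{t_j})\le\bar\Delta_j/g_j$. By \eqref{eq:errors},
\begin{align}\label{eq:step}
|\Delta_j-\bar\Delta_j|\le\delta\bar\Delta_j/g_j,\qquad\|\phi_j\|_{L^2(P)}\le\sigma\bar\Delta_j/g_j .
\end{align}

\paragraph{All tests are accurate at once.}
Let $\mathcal E$ be the event that $|\hat\Delta_j-\Delta_j|\le\bar\Delta_j/4$ for all $j\ge0$. The definition of $t_j$ gives $\bar\Delta_j\ge g_j^2(t_j-t_{j+1})$, so $\phi_j=0$ when $\bar\Delta_j=0$. When $\bar\Delta_j>0$, Chebyshev's inequality and \eqref{eq:step} show that a block mean misses $\Delta_j$ by more than $\bar\Delta_j/4$ with probability at most $16\sigma^2/(ng_j^2)=4^{-j-2}$. The median misses only if at least $k/2$ blocks do. Therefore
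\begin{align}
\Pr(\mathcal E^c)\le\sum_{j\ge0}2^k(4^{-j-2})^{k/2}=\sum_{j\ge0}2^{-(j+1)k}\le2^{1-k}\le\alpha .
\end{align}

\paragraph{Where the algorithm stops.}
Work on $\mathcal E$. Let $j_\star$ be the least $j\ge0$ with $g_j\ge2\delta$, so that $g_{j_\star}\le4\delta+\gamma$. For $j\ge j_\star$, \eqref{eq:step} gives $\Delta_j\ge\bar\Delta_j/2$, so step $j$ passes its test. The final index $\hat\jmath$ is thus at most $j_\star$. Every step that passes has $\Delta_j\ge\hat\Delta_j-\bar\Delta_j/4\ge0$. Hence
\begin{align}\label{eq:compare}
J(\hat\pi)\ge J(\pi_{t_{j_\star}}).
\end{align}

\paragraph{Regret at a checkpoint.}
Fix $\pi\in\Pi$ and write $g=g_{j_\star}$, $t=t_{j_\star}$, $u=v(t)-\bar J(\pi)$ and $\epsilon=d(\pi,\pi_0)$. By \eqref{eq:errors},
\begin{align}\label{eq:regretstep}
J(\pi)-J(\pi_t)\le-u+\delta\,d(\pi,\pi_t).
\end{align}
If $u\le0$, then \eqref{eq:backward} with $s=0$ gives $d(\pi,\pi_t)\le\epsilon$, and by \eqref{eq:forward} the right side is at most $(g+\delta)\epsilon$. If $u>0$, then \eqref{eq:backward} gives $d(\pi,\pi_t)\le\epsilon+u/g$, and the right side is at most $\delta\epsilon-u(1-\delta/g)\le\delta\epsilon$. With \eqref{eq:compare}, this proves the bound in terms of $d(\pi,\pi_0)$. Finally, \eqref{eq:regretstep} and \eqref{eq:forward} also hold at level $g_{\hat\jmath}\le g_{j_\star}$, where they give $J(\pi)-J(\hat\pi)\le(g_{\hat\jmath}+\delta)\,d(\pi,\hat\pi)$.
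\end{proof}

\begin{remark}\label{rem:path}
Let $\bar P$ be a fitted environment, let $\Pi$ be closed in $L^1(\bar P)$, and redefine $\pi_t$ as the maximizer of $t\bar J(\pi)-D(\pi\|\pi_0)$ over $\Pi$. This is an information projection, so it exists, and the suboptimality $\Psi_t(\pi)$ of $\pi$ in this problem is at least $D(\pi\|\pi_t)$ \citep[Theorems 2.1 and 2.2]{csiszar1975divergence}. The optimal value is convex in $t$ with subgradient $v(t)$. Thus $v$ is nondecreasing and $\Psi_t(\pi)-\Psi_s(\pi)=\int_s^t\{v-\bar J(\pi)\}$. Taking $\pi=\pi_s$, and using that $\bar J$ is Lipschitz for $d$, shows that $v$ is Lipschitz. Lemma~\ref{lem:checkpoint} then holds with $\sqrt{2\Psi_t(\pi)}$ in place of $d(\pi,\pi_t)$ at all times. Since $\Psi_0(\pi)=D(\pi\|\pi_0)$ and $\Psi_s(\pi_s)=0$, the same proof gives the bound $(5\delta+\gamma)\,d(\pi,\pi_0)$. In this form, Algorithm~\ref{alg:stop} selects the strength of a KL penalty.
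\end{remark}

The factor $5\delta+\gamma$ is optimal up to a constant, even for learners that do not use the flow.

\begin{proposition}\label{prop:optimal}
Let $K=2$, $\pi_b\equiv1/2$, $\lambda=0$ and $\alpha<1/4$, and let $\omega$ be a finite nondecreasing function. Suppose a learner maps $(\Pi,\bar P,\pi_0)$ and $N$ observations to $\hat\pi\in\Pi$. Suppose that, whenever $\bar P$ is a fitted environment with $\bar q_X=q_X$, it satisfies with probability at least $1-\alpha$
\[
J(\pi)-J(\hat\pi)\le\omega(\delta)\,d(\pi,\pi_0)\qquad\text{for all }\pi\in\Pi .
\]
Then $\omega(\delta)\ge\max\{\delta,\tau\}$ for all $\delta\le1/2$, where $\tau:=\min\{1/4,\sqrt{\log(1/(4\alpha))/(28N)}\}$.
\end{proposition}

\begin{proof}
Let $X$ be uniform on $[0,1]$, let rewards be Bernoulli with $Q(2,x)=1-Q(1,x)$, and let $\pi_0\equiv1/2$. A policy with $|\pi(1\mid x)-1/2|\equiv\epsilon$ has $d(\pi,\pi_0)\sim2\epsilon$ as $\epsilon\to0$.

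\paragraph{Environment error.}
Let $\Pi=\{\pi:|\pi(1\mid x)-1/2|\le\epsilon\}$, $\bar Q\equiv1/2$ and $Q(1,x)=1/2+\delta\xi(x)$, where $\xi$ takes independent uniform signs on $N'$ equal cells. The environment error is at most $\delta$ by Remark~\ref{rem:fitted}. Regret equals
\[
2\delta\int\big[\epsilon-\xi(x)\{\hat\pi(1\mid x)-1/2\}\big]\,dx,
\]
and the integrand is nonnegative. Given the data and $\hat\pi$, the signs of unvisited cells are still independent and uniform. So regret is at least $2\delta\epsilon(1-N/N')$ with probability at least $1/2$, and the same then holds for some fixed $\xi$. Letting $N'\to\infty$ and $\epsilon\to0$ gives $\omega(\delta)\ge\delta$.

\paragraph{Held-out noise.}
Let $\Pi$ consist of the constant policies with $\pi(1\mid x)\in[1/2,1/2+\epsilon]$. Let $P_\pm$ have $Q(1,x)=1/2\pm\tau$, and take $\bar P=P_+$. Under $P_-$ the unique optimal policy is $\pi_0$, so $\hat\pi\ne\pi_0$ has probability at most $\alpha$. If this event had probability at least $1/2$ under $P_+$, data processing would give $N\,\mathrm{KL}(P_+\|P_-)\ge\frac12\log(1/(4\alpha))$. This is false, because $\mathrm{KL}(P_+\|P_-)\le12\tau^2$. Hence under $P_+$, where $\delta=0$, regret equals $2\tau\epsilon$ with probability above $1/2$. Letting $\epsilon\to0$ gives $\omega(0)\ge\tau$.
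\end{proof}

\section{Cross-fitted value maximization along the flow}

We now turn to the selection rule of \citet{bibaut2026functional}, which returns a policy $\tilde\pi$ maximizing $P_Nf_{\pi_t}$ over $t\ge0$. Let $\Gamma\ge1$ be an upper bound on $\sup_{\pi\in\Pi}D(\pi\|\pi_0)$, and define
\begin{align}
\mathcal L:=\log\{e\,\Gamma\log(e/\lambda)\},
\end{align}
with $\mathcal L=\infty$ when $\lambda=0$. The next two theorems show that, in the worst case, searching the flow is as hard as searching a finite class of log-cardinality of order $\mathcal L$.

\begin{theorem}\label{thm:upper}
For every $\pi\in\Pi$, we have $\sup_tJ(\pi_t)\ge J(\pi)-\delta\,d(\pi,\pi_0)$. If $\lambda>0$, then with probability at least $1-\alpha$ every maximizer $\tilde\pi$ satisfies
\begin{align}
\sup_{t\ge0}J(\pi_t)-J(\tilde\pi)\le C_{\eta,\sigma}\sqrt{\frac{\mathcal L+\log(1/\alpha)}{N}},
\end{align}
where $C_{\eta,\sigma}$ depends only on $\eta$ and $\sigma$.
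\end{theorem}

\begin{theorem}\label{thm:lower}
There are absolute constants $c_\star,C_\star>0$ with the following property. Let $N,\Gamma\ge C_\star$ and $0\le\lambda\Gamma\le N^{-1/2}$, and put $\rho:=c_\star\min\{1,\sqrt{\mathcal L/N}\}$. For $K=2$ and $\pi_b\equiv1/2$, there exist a convex class $\Pi$, a fitted environment $\bar P$ and an initial policy with $\sup_{\pi\in\Pi}D(\pi\|\pi_0)\le\Gamma$ such that the flow exists, is unique, and satisfies the following.
\begin{enumerate}
\item[(i)] For some $P$ with $q_X=\bar q_X$, the policy $\pi_0$ is optimal in $\Pi$, and yet with probability at least $1/2$ every maximizer has $J(\pi_0)-J(\tilde\pi)\ge\rho$.
\item[(ii)] For every rule $\hat t$ based on the held-out split, there is a $P$ with $q_X=\bar q_X$ under which $\sup_tJ(\pi_t)-J(\pi_{\hat t})\ge\rho$ with probability at least $1/2$.
\end{enumerate}
\end{theorem}

\begin{remark}
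Small $\lambda$ is the relevant regime for unregularized regret, since the usual bound on the bias of the penalty is $\lambda\log K$. For bounded $\Gamma$ and $\lambda\Gamma=N^{-1/2}$, the cost of the search is of order $\sqrt{\log\log N/N}$. For $\Gamma=\sqrt N$ and $\lambda=1/N$ it is of order $\sqrt{\log N/N}$, and for $\lambda=0$ it is of constant order. On the instance in (i), Algorithm~\ref{alg:stop} has zero regret with probability at least $1-\alpha$.
\end{remark}

\begin{remark}
By (ii), Theorem~\ref{thm:product} cannot follow from an oracle inequality over the flow. Theorem~\ref{thm:lower} is a worst-case statement: the class and the inputs $(\bar P,\pi_0)$ are chosen adversarially and depend on $N$. It does not contradict the decomposition of \citet{bibaut2026functional}, whose policy factor is evaluated at the selected policy.
\end{remark}

\begin{remark}
Theorem~\ref{thm:upper} rests on a dimension-free bound on the length of the flow; see \citet{gupta2021path} for Euclidean path length bounds. Theorem~\ref{thm:lower} rests on a flow that keeps turning into new directions while it slows down. This is the mechanism behind the example of \citet{baillon1978exemple}, a convex gradient flow in Hilbert space that does not converge strongly. We need a quantitative version in the Fisher geometry.
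\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We first treat the best policy on the flow, and then bound the empirical process through the length of the flow.

\paragraph{The best policy on the flow.}
If $v(0)\ge\bar J(\pi)$, the first claim follows from \eqref{eq:errors} at $t=0$. Otherwise, \eqref{eq:potential} shows that $d(\pi,\pi_t)\le d(\pi,\pi_0)$ for as long as $v(t)\le\bar J(\pi)$. At such times,
\[
J(\pi)-J(\pi_t)\le\bar J(\pi)-v(t)+\delta\,d(\pi,\pi_0).
\]
Moreover $v$ reaches or tends to $\bar J(\pi)$, since otherwise \eqref{eq:potential} would make $D$ negative.

\paragraph{Length of the flow.}
Let $\varrho(t):=\sup_\Pi\bar J-v(t)$, which is nonincreasing and at most $2/\eta$. Multiplying \eqref{eq:potential} by $e^{\lambda t}$, integrating over a bounded interval and taking the supremum over $\pi$ gives $\int_0^\infty e^{\lambda t}\varrho(t)\,dt\le\Gamma$. With $\pi=\pi_s$, \eqref{eq:potential} also gives $D(\pi_s\|\pi_t)\le(t-s)\{v(t)-v(s)\}$ for $s\le t$. By \eqref{eq:errors} and Cauchy--Schwarz over a partition, the $L^2(P)$ length of $t\mapsto f_{\pi_t}$ on $[s,t]$ is therefore at most $\sigma\sqrt{2(t-s)\varrho(s)}$. For $i\ge0$,
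\[
2^i\varrho(2^i)\le2e^{-\lambda2^{i-1}}\int_{2^{i-1}}^{2^i}e^{\lambda t}\varrho(t)\,dt,
\qquad\text{and}\qquad
\sum_{i\ge0}e^{-\lambda2^{i-1}}\le3+\log_2(1/\lambda).
\]
Sum over $[0,1]$ and the intervals $[2^i,2^{i+1}]$, and use Cauchy--Schwarz again. The total length is at most
\[
2\sigma/\sqrt\eta+2\sigma\sqrt{\Gamma\{3+\log_2(1/\lambda)\}} .
\]

\paragraph{Empirical process along the flow.}
Cut the curve into $O(e^{\mathcal L/2})$ arcs of length at most one. On a finite subset of an arc, the maximum of $|(P_N-P)f_{\pi_t}|$ is at most its first value plus the sum of the absolute increments of the process. By pointwise continuity, the supremum over the arc thus has mean at most $(2/\eta+1)/\sqrt N$. Changing one observation changes this supremum by at most $2/(\eta N)$. McDiarmid's inequality and a union bound over arcs bound $\sup_t|(P_N-P)f_{\pi_t}|$ at the stated order, and the loss of a maximizer is at most twice this supremum.
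\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We draw a curve through $m$ unrelated policies and show that it is the NPG flow of its own convex hull. The letters $c$ and $C$ denote absolute constants that may change between occurrences. We choose the large constants $C_1$, $C_0$ and $C_\star$ in this order. Let
\[
m:=\Big\lfloor\min\Big\{\big(\max\{\Gamma,\log(1/\lambda)\}/C_0\big)^{1/5},\;e^{N/5}\Big\}\Big\rfloor .
\]
For $C_\star$ large, $m$ exceeds any prescribed constant and $\log m\ge c\min\{\mathcal L,N\}$. Set
\[
(S,M):=\begin{cases}(C_1m^3,\;1/m)&\text{if }\Gamma>\log(1/\lambda)\quad\text{(first case)},\\ (1,\;C_1m^2)&\text{otherwise}\quad\text{(second case)}.\end{cases}
\]

\paragraph{Definition of the class.}
The context $X=(Z,U,\Phi,\xi_0,\dots,\xi_m)$ has independent coordinates: $Z$ is uniform on $\{1,2,3\}$, $U$ is uniform on $[0,1]$, $\Phi$ is a uniform angle, and the $\xi_i$ are uniform signs. Let $h(z):=16z^2(1-z)^2$ on $[0,1]$ and $h:=0$ elsewhere. For $r\in[0,m]$, put $z_r:=\frac12-\frac14e^{-Mr}$ and $\zeta_r:=\log\{z_r/(1-z_r)\}$. Let $p_r$ be the policy whose log-odds of action $1$ are
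\[
\ell_r(X):=\begin{cases}\sum_{i=0}^m\xi_i\,h(r+U-i)&\text{if }Z=1,\\ S\cos(r/m+\Phi)&\text{if }Z=2,\\ \zeta_r&\text{if }Z=3.\end{cases}
\]
Thus $p_r(1\mid x)=\frac12+\theta(\ell_r(x))$, where $\theta(z):=\frac12\tanh(z/2)$. Contexts of the first type make the policies unrelated, those of the second type prevent shortcuts, and those of the third type drive the flow forward.

Let $\Pi$ be the convex hull of $\{p_r\}$ and let $\pi_0:=p_0$. Let $\bar P$ have this context law, with $\bar Q(1,x)=\mathbf 1\{Z=3\}$ and $\bar Q(2,x)=0$. Both $|\ell_0|$ and $\log(1/p_0)$ are at most $S+2\le\Gamma$, so $D(\pi\|\pi_0)\le\Gamma$ on $\Pi$.

\paragraph{Stationarity along the curve.}
Write $u=s-r$. Since $\theta$ is odd and the translates of $h$ do not overlap,
\begin{align*}
E[\ell_r\theta(\ell_s)\mid Z=1]&=\kappa_1(u):=\int h(z)\,\theta(h(z+u))\,dz,\\
E[\ell_r\theta(\ell_s)\mid Z=2]&=b\cos(u/m),\qquad b:=E[S\cos\Phi\;\theta(S\cos\Phi)]\in[cS,S].
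\end{align*}
The superlevel sets of $h$ and $\theta\circ h$ are concentric intervals. Hence $\kappa_1$ is even, nonincreasing on $[0,\infty)$, and zero for $|u|\ge1$. Its second derivative $\kappa_1''(u)=-\int h'(z)(\theta\circ h)'(z+u)\,dz$ is Lipschitz, and $I_1:=-\kappa_1''(0)>0$. Let
\[
\kappa(u):=\kappa_1(u)+b\cos(u/m),\qquad F:=-\kappa',\qquad I:=F'(0)=I_1+b/m^2 .
\]
Then $F$ is odd and $F(u)\ge bu/(2m^2)$ on $[0,m]$. By Taylor expansion, there is an absolute constant $C_2$ such that, for $|u|\le m$,
\begin{align}\label{eq:taylor}
F(u)\ge Iu-\Big(C_2+\frac I{6m}\Big)u^2,\qquad0\le\kappa(0)-\kappa(u)\le CIu^2 .
\end{align}

\paragraph{A curvature inequality.}
Let $\psi(u):=(1-e^{-Mu})/M$. We claim that
\begin{align}\label{eq:curvature}
F(u)-I\psi(u)\ge c\,m^{-3}Iu^2\qquad\text{for }|u|\le m .
\end{align}
In both cases $M\ge1/m$, and $IM\ge12C_2$ when $C_1$ is large. For $u\le1/M$ we have $\psi(u)\le u-Mu^2/3$. By \eqref{eq:taylor}, the left side of \eqref{eq:curvature} is then at least $(IM/6-C_2)u^2\ge Iu^2/(12m)$. This settles the first case, where $1/M=m$.

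In the second case, $b$ and $I$ are of constant order. By \eqref{eq:taylor} there is an absolute $u_0>0$ with $F(u)\ge\frac56Iu$ on $[0,u_0]$. For $1/M\le u\le u_0$ we have $\psi(u)\le\frac23u$, so the left side is at least $Iu/6$. For $u_0\le u\le m$ and $C_1$ large, we have $I\psi(u)\le I/M\le bu_0/(4m^2)$, so the left side is at least $bu/(4m^2)$. Since $u\le m$, both bounds imply \eqref{eq:curvature}.

\paragraph{The curve is a flow.}
The stationarity identities and their derivatives in $r$ give
\begin{align}
3\langle\partial_r\log p_r,\,p_s-p_r\rangle&=F(u)+\zeta_r'(z_s-z_r),\label{eq:score}\\
3\langle\bar A_{p_r},\,p_s-p_r\rangle&=(1-\lambda\zeta_r)(z_s-z_r)+\lambda\{\kappa(0)-\kappa(u)\}.\notag
\end{align}
Define the speed $\nu(r):=(1-\lambda\zeta_r)z_r'/(I+\zeta_r'z_r')$ and let $G:=\nu(r)\,\partial_r\log p_r$. Since $z_s-z_r=z_r'\psi(u)$,
\begin{align}\label{eq:normal}
3\langle\bar A_{p_r}-G,\,p_s-p_r\rangle=-\nu(r)\{F(u)-I\psi(u)\}+\lambda\{\kappa(0)-\kappa(u)\}.
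\end{align}
The derivative of the right side at $u=0$ vanishes, which is the first condition in \eqref{eq:flow}.

For the second condition, $\zeta_r\le0$ and $\zeta_r'\le6z_r'$ imply $\nu\ge Me^{-Mm}/\{4(I+M^2)\}$. In the first case, $\nu\ge cm^{-2}$ while $\lambda\le1/\Gamma\le m^{-5}/C_0$. In the second case, $\nu\ge e^{-Cm^3}$ while $\lambda\le e^{-C_0m^5}$. For $C_0$ large, \eqref{eq:taylor} and \eqref{eq:curvature} therefore make \eqref{eq:normal} nonpositive. By linearity, this extends from the policies $p_s$ to all of $\Pi$.

At the endpoint $r=m$, \eqref{eq:score} is nonpositive for every $s\in[0,m]$. With \eqref{eq:normal}, this gives $\langle\bar A_{p_m},p_s-p_m\rangle\le0$, so the zero score satisfies \eqref{eq:flow} there. Let $r(t)$ solve $\dot r=\nu(r)$ from $0$ until it reaches $m$, and stay there afterwards. Then $\pi_t:=p_{r(t)}$ is a flow with bounded score that visits every $p_r$.

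\paragraph{Uniqueness.}
Let $\pi_t'$ be another flow from $\pi_0$, with score $G_t'$. Adding the inequalities in \eqref{eq:flow} for the two flows gives
\[
\langle G_t-G_t',\pi_t-\pi_t'\rangle\le-\lambda\langle\log\pi_t-\log\pi_t',\pi_t-\pi_t'\rangle\le0 .
\]
Hence
\[
\frac d{dt}D(\pi_t\|\pi_t')=\langle G_t-G_t',\pi_t-\pi_t'\rangle+\Big\langle G_t,\pi_t\log\frac{\pi_t}{\pi_t'}-\pi_t+\pi_t'\Big\rangle\le\|G_t\|_\infty D(\pi_t\|\pi_t').
\]
Gr\"onwall's inequality yields $\pi_t'=\pi_t$ almost surely.

\paragraph{True environments.}
Let $\beta:=c_1\sqrt{\log(m)/N}$ for a small absolute constant $c_1$, fixed before $C_\star$. For $i\in\{0,\dots,m\}$, let $P_i$ have Bernoulli rewards with
\[
Q(1,x)=1-Q(2,x)=\tfrac12\big\{1+\lambda\ell_0(x)+\beta\ell_i(x)\mathbf 1\{Z=1\}\big\}\in[\tfrac14,\tfrac34].
\]
Up to an additive constant, its regularized value is
\begin{align}\label{eq:truevalue}
J_i(\pi)=\beta E\big[\mathbf 1\{Z=1\}\,\ell_i\,\{\pi(1\mid X)-\tfrac12\}\big]-\lambda D(\pi\|p_0).
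\end{align}
The first term is affine in $\pi$ and equals $\beta\kappa_1(r-i)/3$ at $\pi=p_r$. For $i=0$, both terms are thus maximized over $\Pi$ at $p_0$. For every $i$, and $m$ large,
\begin{align}\label{eq:gap}
J_i(p_i)-J_i(p_r)\ge\beta\kappa_1(0)/3-N^{-1/2}\ge c\beta\qquad\text{whenever }|r-i|\ge1 .
\end{align}
We choose $c_\star$ so that the right side is at least $\rho$.

\paragraph{Proof of (ii).}
We have $N\,\mathrm{KL}(P_i\|P_{i'})\le6N\beta^2=6c_1^2\log m$. Over the at least $m/2$ even values of $i$, the events $|r(\hat t)-i|<1$ are disjoint. For $c_1$ small and $m$ large, Fano's inequality gives an even $i$ whose event has probability at most $1/2$ under $P_i$. Now apply \eqref{eq:gap}.

\paragraph{Proof of (i).}
Take $P=P_0$. For an integer $i\ge1$ we have $\ell_i=\xi_ih(U)$ on $\{Z=1\}$. So $f_{p_i}=f_i^\circ+\xi_iw$, where $f_i^\circ$ is the average of $f_{p_i}$ over the two values of $\xi_i$, and $w$ is a function of $(Z,U,A,Y)$ that does not depend on $i$. The signs $\xi_1,\dots,\xi_m$ are independent of $w$. Since $p\mapsto p(1-\lambda\log p)$ has derivative at least $1/2$, we have $|w|\ge c$ on the event $\{Z=1,\,Y=1,\,\frac14\le U\le\frac34\}$, which has probability $1/12$.

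Let $\mathcal F$ consist of the functions $f_i^\circ$ and the functions $f_{p_r}$ with $r\le1$. Fix one of the finitely many values of $(Z,\xi_0,\xi_1,A,Y)$. Each member of $\mathcal F$ is then a function of one variable, $U$ or $\Phi$, whose supremum and total variation are bounded by an absolute constant. Such functions are signed mixtures of indicators of intervals, with bounded total weight. The standard bound for intervals gives $E\sup_{f\in\mathcal F}|(P_N-P)f|\le C/\sqrt N$. With probability at least $3/4$, this supremum is therefore at most $C_3/\sqrt N$ for an absolute $C_3$.

With probability at least $7/8$, at least $N/24$ observations have $|w|\ge c$. Condition on the values of $w$, and divide the sample into $n_0:=\lfloor\log(m)/5\rfloor\le N/25$ groups, each containing at least $N/(48n_0)$ such observations. By the Paley--Zygmund inequality, a Rademacher sum exceeds half its standard deviation with probability at least $3/32$. Applying this in every group shows that, for each $i\ge1$,
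\[
P_N(\xi_iw)\ge c_2\sqrt{\log(m)/N}
\]
with conditional probability at least $(3/32)^{n_0}\ge m^{-1/2}$, where $c_2$ does not depend on $c_1$. These $m$ events are conditionally independent, so one of them occurs with probability at least $1-e^{-\sqrt m}\ge7/8$.

By \eqref{eq:truevalue}, $J(p_i)\ge J(p_0)-\beta-N^{-1/2}$. Take $c_1\le c_2/2$. With probability at least $1/2$, and for $m$ large,
\[
\max_{i\ge1}P_Nf_{p_i}\ge J(p_0)+\frac{c_2}2\sqrt{\frac{\log m}N}-\frac{1+C_3}{\sqrt N}>J(p_0)+\frac{C_3}{\sqrt N}\ge\sup_{r\le1}P_Nf_{p_r}.
\]
On this event every maximizer is some $p_r$ with $r>1$, and \eqref{eq:gap} with $i=0$ completes the proof.
\end{proof}

\end{document}
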